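# Universal Rates for Generalization Across Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for learning under a shift in design aim to match the best predictor in a class on a target population, without a well-specified model or known importance weights. We determine when this can be done at some rate, and at which rate, allowing constants to depend on the distribution. Consider binary outcomes on a countable space, any hypothesis class, and any closed assumption on the Bayes rule and the support of the target. Under weak overlap there are exactly four possibilities: the optimal rate is nearly exponential, $n^{-1/2}$, $n^{-1/4}$ up to a logarithmic factor, or no rate exists. Three combinatorial trees decide which case holds. If nothing is assumed beyond overlap, a rate exists if and only if the class has no infinite Littlestone tree. For continuous contexts and no further assumptions, no infinite class of finite pseudo-dimension admits a rate, under squared or zero-one loss, even when the importance weights are at most two.

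## 1 Introduction

A predictor fitted to the records of one hospital is often used in another, where both the patients and the way they are treated differ. Outcomes are available only under the old *design*, that is, the old combination of population and treatment policy. From the new design we have unlabeled examples. The predictor comes from a class that we do not expect to describe every patient correctly, and the ratio between the two designs is unknown.

Johansson, Kallus, Shalit and Sontag (2018) set out to solve this problem without a correct model, a known policy or a metric chosen in advance. They learn a representation together with sample weights. Assuming that the importance weights have a finite second moment, they give an excess target risk of $O_p(n^{-3/8}+m^{-1/2})$ from $n$ labeled and $m$ unlabeled examples. Their argument retains two structural assumptions: the representation is invertible, and the conditional loss lies in a given reproducing kernel Hilbert space. This leaves a basic question. Which assumptions make a guarantee of this kind possible, and what rate do they buy?

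Minimax lower bounds do not settle the question, because the constants in such a guarantee depend on the distribution. No sample size suffices to choose between two hypotheses uniformly over unknown shifts (Ben-David and Urner, 2012). Yet for each fixed shift the better one can be found exponentially fast. Distribution-dependent, or *universal*, rates have been classified in the absence of shift (Bousquet et al., 2021; Hanneke and Moran, 2026). We classify them under shift.

**Main contributions.** For binary outcomes on a countable space, we show that every combination of a hypothesis class with an assumption on the Bayes rule and the target support falls into one of four regimes. We characterize each regime and give a learner for each of the three that have a rate. The obstruction to having any rate is a *decoy tree*, in which source units outside the target repeatedly conceal the outcomes of units inside it. The result separates policy shift from domain shift, and covers non-invertible representations that explain either the outcome or the target population. For continuous contexts, we prove that a guarantee like that of Johansson et al. holds under overlap alone only for finite classes, among those of finite pseudo-dimension.

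## 2 Predicting outcomes under an unknown shift

We write $x\in\mathcal X$ for a context together with a treatment, and $Y\in\{-1,1\}$ for the outcome. Under consistency, ignorability and stationary potential outcomes, $g(x)=\mathbb E[Y\mid x]$ is the same in both designs. An *instance* is a triple $(\mu,\pi,g)$ of source design, target design and outcome function. A learner sees $n$ independent labeled draws from $\mu$ and $m$ independent unlabeled draws from $\pi$. All results hold for any prescribed $m=m(n)\ge n$.

**Assumption 1 (Overlap).** The weights $w=d\pi/d\mu$ exist and lie in $L^p(\mu)$, for a fixed $p\in[2,\infty]$.

The case $p=2$ is the weak overlap of Johansson et al. The learner knows neither $w$ nor its norm.

### 2.1 Universal rates

Let $R_\pi(f)$ be the target risk, under zero-one loss unless stated otherwise. For a nonempty class $\mathcal F$ and a learner $\hat f_n$, put
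$$\mathcal E_n=\mathbb E R_\pi(\hat f_n)-\inf_{f\in\mathcal F}R_\pi(f).$$
The learner may randomize and may return a predictor outside $\mathcal F$.

**Definition 1.** A positive sequence $r(n)\to0$ is *attainable* on a set of instances if one learner satisfies $\mathcal E_n\le O(r(n))$ on each of them. The implied constant may depend on the instance.

### 2.2 Assumptions on outcomes and populations

Except in Theorem 2 and Proposition 1, $\mathcal X$ is countably infinite and $g$ never vanishes, so the Bayes rule $b=\operatorname{sign}g$ is unique. The margins $|g(x)|$ may be arbitrarily small.

**Definition 2.** A *model* is a nonempty set $\mathcal M$ of pairs $(b,A)$, with $b\in\{-1,1\}^{\mathcal X}$ and $A\subseteq\mathcal X$, that is closed under pointwise limits. An instance satisfying Assumption 1 is *admissible* if, for some $(b,A)\in\mathcal M$,
$$\operatorname{sign}g=b\ \text{ on }\operatorname{supp}\mu,\qquad \operatorname{supp}\pi=A\cap\operatorname{supp}\mu .$$

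We call $A$ the *target region*. Taking all pairs assumes nothing, and requiring $b\in\mathcal F$ assumes a well-specified class. Fixing $A$ describes a pure shift in policy: for the treat-all policy, $A$ is the set of treated units, whatever the unknown propensity. Closedness plays the role of the usual convention that a distribution is realizable when the infimum of the error is zero. We also take $\mathcal F$ to be closed, which does not change $\mathcal E_n$.

The risk above the Bayes risk is
$$\ell(f)=\sum_x\pi(x)\,|g(x)|\,\mathbf 1\{f(x)\ne b(x)\}.$$
An instance is *critical* if some $f\in\mathcal F$ equals $b$ on $\operatorname{supp}\pi$. Otherwise $\min_{\mathcal F}\ell>0$, by compactness.

## 3 Related work

Bousquet et al. (2021) showed that universal rates for realizable classification are exponential, linear or arbitrarily slow, according to the presence of two trees. An infinite *Littlestone tree* has one point at each node and a child for each label. An infinite *VCL tree* has $t$ points at each node of depth $t$ and a child for each labeling. In both, the labels along every finite path must be realized by $\mathcal F$. Hanneke and Moran (2026) obtained the agnostic classification, with rates $e^{-n}$, $e^{-o(n)}$, $o(n^{-1/2})$ and arbitrarily slow.

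These two papers are the closest to ours, and both assume labels from the target. We borrow their passage from a game to forbidden patterns, and the observation that a consistent learner eventually beats a class that misses the Bayes risk. Lower bounds based on a random infinite construction go back to Devroye (1982) and Antos and Lugosi (1998).

Guarantees under shift are mostly uniform. They use known weights (Cortes et al., 2010), relations between source and target risks (Hanneke and Kpotufe, 2019), nonparametric regularity (Zamolodtchikov, 2026), or accurate nuisance estimates (Lee and Ma, 2025). Hiding a subpopulation in a set too large for repeated observations is an idea of Robins and Ritov (1997) and Ben-David and Urner (2012). Ritov and Bickel (1990) proved arbitrarily slow rates at fixed distributions for particular functionals.

One of our upper bounds uses the disambiguation theorem of Alon et al. (2021). Hu and Peale (2023) earlier used partial concepts to describe the interaction of two classes.

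## 4 Rates under design shift

The rate depends on how long the labels of the target can be kept uncertain.

**Definition 3.** A *record* $(a,T)$ is a labeling $a$ of a finite set, together with a subset $T$ of *marked* points. It is *feasible* if it has a *witness* $(f,b,A)\in\mathcal F\times\mathcal M$, meaning that
$$b=a\ \text{ on }\operatorname{dom}a,\qquad T\subseteq A,\qquad f=a\ \text{ on }A\cap\operatorname{dom}a .$$

A mark says that the point belongs to the target. One record contains another if it has all of its labels and marks. Feasibility passes to subrecords, and a union with conflicting labels is infeasible.

**Definition 4.** There are three kinds of *question*, each with a finite set of records as its *answers*.

- A *point question* is a point $x$. Its two answers mark $x$ and label it $+1$ or $-1$.
- A *block question* is a finite set $Z$. Its two answers mark all of $Z$ and label all of it $+1$ or all of it $-1$.
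- A *decoy question* is a finite set $Z$ with a sign $y$. One answer marks all of $Z$ and labels it $-y$. For each $V\subseteq Z$, another answer marks $V$, labels $V$ by $y$, and labels $Z\setminus V$ by $-y$.

A *point, block or decoy tree* is an infinite rooted tree with a question of that kind at each node and one child for each answer. The union of the answers along every finite path from the root must be feasible. In block and decoy trees, the questions at depth $t=1,2,\dots$ have size $|Z|=t$.

A decoy tree contains a block tree, and a block tree yields a point tree. The following cases are therefore exhaustive.

**Theorem 1.** *Let $\kappa=\frac12(1-\frac1p)$, so that $\kappa=\frac14$ under weak overlap. For every $\mathcal F$ and $\mathcal M$, the following hold on the admissible instances.*

1. *If there is no point tree, $e^{-\psi(n)}$ is attainable whenever $\psi(n)\to\infty$ and $\psi(n)=o(n)$.*
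2. *If there is a point tree but no block tree, $n^{-1/2}$ is attainable and no $r(n)=o(n^{-1/2})$ is attainable.*
3. *If there is a block tree but no decoy tree, $(\log^2n/n)^{\kappa}$ is attainable and no $r(n)=o(n^{-\kappa})$ is attainable.*
4. *If there is a decoy tree, no rate is attainable, even on the instances with $w\le5$.*

All proofs are in the Appendix. The learners do not depend on $p$. The lower bounds hold however quickly $m(n)$ grows, so more unlabeled data cannot move a problem to a better regime.

**Domain shift.** When nothing is assumed, both polynomial regimes disappear.

**Corollary 1.** *Let $\mathcal M$ contain all pairs. If $\mathcal F$ has no infinite Littlestone tree, case 1 holds. Otherwise no rate is attainable.*

Thus thresholds on the rationals, which have VC dimension one, cannot be learned at any rate under an unknown bounded shift.

**Policy shift.** A known target region restores a rate, although the weights within the region remain unknown.

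**Corollary 2.** *Let $\mathcal M$ fix $A=A_0$ and leave $b$ free. Then case 1 holds if $\mathcal F|_{A_0}$ has no infinite Littlestone tree, case 4 holds if it has an infinite VCL tree, and case 3 holds otherwise. The same classification, with $\mathcal F$ in place of $\mathcal F|_{A_0}$, holds if $\mathcal M$ requires $b\in\mathcal F$ and leaves $A$ free.*

This applies to predicting each potential outcome under the treat-all and treat-none policies. Shifts in policy and in domain can be written in one formalism, but their asymptotic limits are different.

**Representation learning.** A representation need not be invertible, and it may explain either the outcome or the target population.

**Corollary 3.** *A finite union of models falls in the slowest of the cases of its parts. Moreover, let $\mathcal F$ have finite VC dimension, and consider representations $\Phi:\mathcal X\to\{1,\dots,k\}$ whose level sets together form a VC class. Suppose that either $b$ or $\mathbf 1_A$ is a function of some such $\Phi$. Then $(\log^2n/n)^\kappa$ is attainable without knowing $\Phi$ or which alternative holds.*

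**Continuous contexts.** On a countable space, each label can eventually be checked by repeated observation. Without repetition there is a further obstruction. In the next two results, $\mathcal X$ is standard Borel, $g$ is any measurable function into $[-1,1]$, and learners are measurable.

**Theorem 2.** *Fix a known atomless source design $\mu$, and identify functions that agree $\mu$-almost everywhere. Use either zero-one loss, or squared loss with $\mathcal F$ taking values in $[-c,c]$ for some $c<1$.*

*(a) Suppose that $\mathcal F$ has an accumulation point in $L^2(\mu)$. For every learner and every $r(n)\to0$, there is an instance with $w\le2$ at which the excess target risk is nonnegative and is not $O_p(r(n))$.*

*(b) If $\mathcal F$ is finite, one learner has exponentially small excess risk at every instance with $\pi\ll\mu$.*

A bounded class of finite pseudo-dimension is totally bounded in $L^2(\mu)$. For these classes, which are the ones considered by Johansson et al., a rate therefore exists if and only if the class is finite. Their kernel assumption cannot simply be dropped, whatever the algorithm. Again the difficulty lies in source units outside the target.

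**Proposition 1.** *Use squared loss, and let $\mathcal F$ take values in $[-1,1]$ and have finite pseudo-dimension. On instances with $w\in L^2(\mu)$ and $w>0$ $\mu$-almost everywhere, $\sqrt{\log n/n}$ is attainable without target data.*

## 5 Learning from certified labels and forbidden answers

Fix a kind of question for which there is no tree. The learner certifies the labels of frequent points, uses them to rule out one answer to every question of some size, and then predicts. Whenever a point has a certified label, that label is its final prediction.

**Certification.** Given $0\le\psi(n)=o(n)$, let $\varepsilon_n^2=2(\psi(n)+\log n)/n$. Certify $x$ if
$$\Big|\sum_iY_i\mathbf 1\{X_i=x\}\Big|>n\varepsilon_n,$$
and label it by the sign of this sum. Mark the certified points that occur in the target sample. Call the resulting record $\sigma_n$. A record is *true* if it is contained in $\sigma_\infty=(b|_{\operatorname{supp}\mu},\operatorname{supp}\pi)$.

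**Lemma 1.** *(i) For any fixed true record $\sigma$, with probability $1-O(e^{-\psi(n)})$ the record $\sigma_n$ is true and contains $\sigma$.*

*(ii) From $\sigma_n$ one can define a size $d_n$ and a map $\varphi_n$ that selects one answer to each question of that size, with the following property. At each critical admissible instance there is a nonrandom $(d,\varphi)$ such that no answer selected by $\varphi$ is true, and $(d_n,\varphi_n)=(d,\varphi)$ with probability $1-O(e^{-\psi(n)})$.*

We describe the predictors for a fixed $(d,\varphi)$, and the learner substitutes $(d_n,\varphi_n)$. The selected answers are *forbidden*. A record is *valid* if it contains no forbidden answer. Ties are broken by a fixed order, and the labeling $a\equiv1$ is used if there is no candidate.

**Point questions.** Predict the opposite of the forbidden label.

**Block questions.** To predict at a point, append it to $n-1$ target observations. Let $T$ be the resulting set and $m_x$ the multiplicity of $x$ in the list. Let $n_x$ be the source count of $x$ and $\hat g(x)$ its mean source label, taken as zero if $n_x=0$. Among labelings $a$ of $T$ that respect the certified labels and make $(a,T)$ valid, maximize
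$$\sum_{x\in T}m_x\,a(x)\,\hat g(x).$$
Return the label of the appended point. This is re-weighted risk minimization with weights $m_x/n_x$.

**Lemma 2.** *If no forbidden answer is true and $\psi(n)=\log n$, this predictor has $\mathbb E\ell(\hat f_n)=o(n^{-1/2})$.*

**Decoy questions.** Form $n-1$ pooled observations by drawing each from the source or the target according to a fair coin. Append the test point as a target observation. Let $U$ be the set of pooled points and $T$ the set of those drawn from the target. Put $\xi_i=Y_i$ for source observations and $\xi_i=0$ for target observations.

**Lemma 3.** *For $n\ge2$ there is a family $\mathcal S$ of subsets of $U$, depending only on $U$ and $\varphi$, with $\log|\mathcal S|=O(d\log^2n)$ and the following property. Whenever $a,a'$ label $U$, both $(a,T)$ and $(a',T)$ are valid, and $y$ is a sign, some $S\in\mathcal S$ satisfies*
$$T\cap\{a=y,\ a'=-y\}\ \subseteq\ S\ \subseteq\ \{a=y,\ a'=-y\}.$$

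The first inclusion captures the disagreement on the target. The second excludes source units whose outcomes could conceal it. It is essential that $\mathcal S$ does not depend on $T$.

Let $\tau=\sqrt{2n\log(2n|\mathcal S|)}$. Choose a labeling $a$ of $U$ such that $(a,T)$ is valid and
$$y\sum_{i:X_i\in S}\xi_i\ge-\tau\qquad\text{whenever }S\in\mathcal S\text{ and }a\equiv y\text{ on }S. \tag{1}$$
Return the label of the test point.

**Lemma 4.** *If no forbidden answer is true, then for every $B>0$ and an absolute constant $C$,*
$$\mathbb E\ell(\hat f_n)\le C(1+B)\sqrt{\frac{d\log^2n}{n}}+\pi(w>B).$$

## 6 Examples

### 6.1 Neither class is learnable

Let $\mathcal X=\mathbb N\times\mathbb Q$ describe a hospital and a risk score. Assume only that $b$ is nondecreasing in the score within each hospital. Let $\mathcal F$ contain the rules that are arbitrary in one hospital and equal to $-1$ elsewhere. Both the class of Bayes rules and $\mathcal F$ have infinite VCL trees, so neither can be learned on its own at any rate.

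If all answers to a decoy question are feasible, the answer that marks all of $Z$ with label $+1$ places $Z$ in one hospital. Monotonicity then forces $|Z|\le1$, so there is no decoy tree. Thresholds within one hospital give a block tree. Hence case 3 holds.

### 6.2 Root-$n$ rates under weak overlap

Let $\mathcal X$ be the finite strings of signs. For an infinite string $\omega$, let $f_\omega$ and $b_\omega$ label each prefix of $\omega$ by the next sign of $\omega$. On all other strings put $f_\omega=1$ and $b_\omega=-1$. Take $\mathcal F=\{f_\omega\}$, require $b\in\{b_\omega\}$, and leave $A$ free.

The strings themselves form a point tree. If both answers to a block question are feasible, its points lie on one path that continues with $+1$ after each of them, and on another that continues with $-1$. This is impossible for two distinct points. Hence case 2 holds. Together with Corollary 1, these examples show that all four cases occur.

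### 6.3 Countability matters

Let $\mu$ be uniform on $[0,1]$. Let $f_j$ equal $1$ on $(2^{-j-1},2^{-j}]$ and $-1$ elsewhere. This class has no infinite Littlestone tree, but it has an accumulation point. By Theorem 2 it admits no rate, so Corollary 1 does not extend to continuous contexts.

## 7 Discussion

We have characterized which assumptions on the Bayes rule and the target region give a rate of convergence under an unknown shift in design. Whenever any rate exists, a polynomial one does. What must be excluded is the repeated concealment of target outcomes by other source units.

Several questions remain. The bounds in case 3 differ by a factor $\sqrt{\log n}$ under weak overlap, and case 1 does not distinguish exponential from nearly exponential rates. Theorem 1 excludes ties in the Bayes rule, and does not cover restrictions on the magnitude of $g$, such as smoothness. We have not classified general models on continuous spaces. Finally, our learners establish what is statistically possible, and we make no claim that they are computationally efficient.

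# Appendix

## A Proofs

### A.1 Results used from earlier work

**Theorem A1 (Gale and Stewart, 1953).** *Consider an infinite two-player game of perfect information. If every win of one specified player is decided after finitely many rounds, then one of the players has a winning strategy.*

A *partial concept* on $U$ is a map $U\to\{0,1,*\}$. A class of partial concepts shatters $Z$ if it realizes every pattern in $\{0,1\}^Z$.

**Theorem A2 (Alon et al., 2021).** *Let $n\ge2$ and $d\ge1$. Suppose a class of partial concepts on at most $n$ points shatters no set of size $d$. Then there is a family of $\exp(O(d\log^2n))$ sets such that, for each concept $c$, one of them contains $c^{-1}(1)$ and is disjoint from $c^{-1}(0)$.*

### A.2 Learning bounds

**Proof of Lemma 1.** (i) Condition on the source points, of which at most $n$ are distinct. By Hoeffding's inequality, each receives a wrong certificate with probability at most $e^{-n\varepsilon_n^2/2}$. So $\sigma_n$ is true except with probability $e^{-\psi(n)}$.

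A fixed $x\in\operatorname{supp}\mu$ has $\mu(x)g(x)\neq0$. Since $\varepsilon_n\to0$, it fails to be certified with exponentially small probability. A fixed $x\in\operatorname{supp}\pi$ is absent from the target sample with exponentially small probability. A finite union bound proves (i).

(ii) Consider the following game. In round $t$ an adversary asks a question of the given kind, of size $t$ for block and decoy questions, and a responder answers it. The responder wins if the union of the answers ever becomes infeasible. A winning strategy for the adversary is a tree. By Theorem A1, the responder therefore has a winning strategy. Fix one, and fix an enumeration of all questions.

Let $\sigma$ be a possibly infinite record all of whose finite subrecords are feasible. Simulate the game by always asking the first question, of the current size, to which the strategy's answer is contained in $\sigma$. Stop when there is no such question. The simulation must stop, since otherwise the strategy would lose. At that time it provides a size, and an answer to each question of that size, none of which is contained in $\sigma$.

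Define $(d_n,\varphi_n)$ by this procedure with $\sigma=\sigma_n$, and arbitrarily if $\sigma_n$ is infeasible. At a critical admissible instance all true records are feasible, so we can define $(d,\varphi)$ using $\sigma=\sigma_\infty$. Let $\sigma_*$ be the finite union of the answers given in this last simulation.

If $\sigma_*\subseteq\sigma_n\subseteq\sigma_\infty$, the two simulations coincide. Indeed, at each step the first question available for $\sigma_\infty$ is available for $\sigma_n$, and no earlier question is. When none is available for $\sigma_\infty$, none is available for $\sigma_n$. Now apply (i) to $\sigma_*$. ∎

**Proof of Lemma 2.** Draw the test point from $\pi$. The certified labels depend only on the source sample, so $a$ is a symmetric function of the $n$ target points. With $E=\{x\in T:a(x)\ne b(x)\}$, exchangeability gives
$$\mathbb E\ell(\hat f_n)=\frac1n\,\mathbb E\sum_{x\in E}m_x|g(x)| .$$

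Fix a finite $D\subseteq\operatorname{supp}\mu$. By Lemma 1(i), except with probability $O(1/n)$, all certified labels are correct and $D$ is certified. On this event $b|_T$ is a candidate and $E\cap D=\emptyset$.

Also $|E|<2d$. Otherwise, for some $y$, there would be $d$ points with $b=y$ and $a=-y$. Both answers to the corresponding block question would then occur in valid records.

Optimality of $a$ gives $\sum_{x\in E}m_xb(x)\hat g(x)\le0$. Using $m_x\le1+\sqrt{m_x(m_x-1)}$ and the Cauchy–Schwarz inequality,
$$\sum_{x\in E}m_x|g(x)|\le\sum_{x\in E}m_x|\hat g(x)-g(x)|\le4d+\Big(2d\sum_{x\notin D}m_x(m_x-1)(\hat g(x)-g(x))^2\Big)^{1/2}.$$
We have $\mathbb E[m_x(m_x-1)]\le n^2\pi(x)^2$ and
$$\mathbb E(\hat g(x)-g(x))^2\le\mathbb E\frac{2}{n_x+1}\le\frac2{n\mu(x)}.$$
Independence of the two samples and Jensen's inequality yield
$$\mathbb E\ell(\hat f_n)\le O(1/n)+2\Big(\frac dn\sum_{x\notin D}w(x)^2\mu(x)\Big)^{1/2}.$$
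Since $w\in L^2(\mu)$, the last sum can be made arbitrarily small by the choice of $D$. ∎

**Proof of Lemma 3.** For each sign $y$, define a class $\mathcal C_y$ of partial concepts on $U$. Take any two valid records $(a,T')$ and $(a',T'')$ that label all of $U$, and any
$$E\subseteq T'\cap T''\cap\{a=y,\ a'=-y\}.$$
Include the concept equal to $1$ on $E$, to $0$ on $\{a=-y\}$, and to $*$ elsewhere. This class depends only on $U$ and $\varphi$.

Suppose that $\mathcal C_y$ shatters a set $Z$ of size $d$. The all-ones pattern supplies a valid record $(a',T'')$ that marks $Z$ and labels it $-y$. For each $V\subseteq Z$, the pattern $\mathbf 1_V$ supplies a valid record that marks $V$, labels $V$ by $y$, and labels $Z\setminus V$ by $-y$. Thus every answer to the decoy question $(Z,y)$ occurs in a valid record. This includes the forbidden answer, a contradiction.

Let $\mathcal P_y$ be the family given by Theorem A2 for $\mathcal C_y$, and put
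$$\mathcal S=\{P\cap P':P\in\mathcal P_1,\ P'\in\mathcal P_{-1}\}.$$
For $a,a',T,y$ as in the lemma, let $E=T\cap\{a=y,a'=-y\}$. Some $P\in\mathcal P_y$ satisfies $E\subseteq P\subseteq\{a=y\}$. Exchanging $a$ and $a'$, some $P'\in\mathcal P_{-y}$ satisfies $E\subseteq P'\subseteq\{a'=-y\}$. Take $S=P\cap P'$. ∎

**Proof of Lemma 4.** Consider $n$ independent pooled observations, and let $J_i=1$ if the $i$th comes from the target. The chosen labeling is a symmetric function of these observations. Conditioning on $J_n=1$ gives the learner's experiment, so
$$\frac12\,\mathbb E\ell(\hat f_n)=\frac1n\,\mathbb E\sum_iJ_i\,|g(X_i)|\,\mathbf 1\{a(X_i)\ne b(X_i)\}. \tag{2}$$

Condition on $X_1,\dots,X_n$, which fixes $\mathcal S$. The $\xi_i$ are independent, lie in $[-1,1]$, and have means $g(X_i)/(1+w(X_i))$. By Hoeffding's inequality, with probability at least $1-1/n$,
$$\Big|\sum_{i:X_i\in S}\Big(\xi_i-\frac{g(X_i)}{1+w(X_i)}\Big)\Big|\le\tau\qquad\text{for all }S\in\mathcal S. \tag{3}$$
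On this event $b|_U$ satisfies (1). The record $(b|_U,T)$ is true and hence valid, so a candidate exists.

For each $y$, apply Lemma 3 to $b|_U$ and the chosen $a$. We obtain $S_y\in\mathcal S$ on which $b=y$ and $a=-y$, containing every point of $T$ with these two labels. Then (1) and (3) imply
$$\sum_{i:X_i\in S_y}\frac{|g(X_i)|}{1+w(X_i)}\le2\tau .$$
The terms in (2) with $w(X_i)\le B$ therefore sum to at most $4(1+B)\tau$. The expected sum of the remaining terms is at most $n\pi(w>B)/2$. Since $\tau\le C'\sqrt{nd}\log n$ for an absolute constant $C'$,
$$\mathbb E\ell(\hat f_n)\le\frac2n+8C'(1+B)\sqrt{\frac{d\log^2 n}{n}}+\pi(w>B).\qquad∎$$

**Proof of the upper bounds in Theorem 1.** The learner respects certified labels, so Lemma 1(i) gives $\mathbb E\ell(\hat f_n)\to0$ at every instance. At a noncritical instance, $\mathcal E_n$ is therefore eventually negative.

At a critical instance, $\mathcal E_n=\mathbb E\ell(\hat f_n)$. Except with probability $O(e^{-\psi(n)})$, all certificates are correct and $(d_n,\varphi_n)=(d,\varphi)$. On this event the learner's loss is at most that of the predictor using the nonrandom pair $(d,\varphi)$. It remains to bound the expected loss of that predictor.

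For point questions it is correct on all of $\operatorname{supp}\pi$, which proves case 1. In the other cases take $\psi(n)=\log n$. Lemma 2 proves case 2. For case 3 and $p<\infty$, apply Lemma 4 with
$$B=(\sqrt n/\log n)^{1/p},\qquad \pi(w>B)\le B^{1-p}\,\mathbb E_\mu w^p .$$
For $p=\infty$, take $B=\|w\|_\infty$. ∎

### A.3 Lower bounds

A witness for a node is a witness for the union of the answers leading to it.

**Lemma 5.** *Suppose every node of a tree has a witness in $W_1\cup\dots\cup W_k$. Then for some $i$ there is a node that, together with all its descendants, has witnesses in $W_i$.*

*Proof.* Otherwise, descend to a node with no witness in $W_1$, from there to one with no witness in $W_2$, and so on. A witness for a node is also a witness for its ancestors. The last node thus has no witness in any $W_i$, a contradiction. ∎

**Proof of the lower bounds in Theorem 1.** Fix a learner and a point, block or decoy tree. Let $r(n)$ be $o(n^{-1/2})$, $o(n^{-\kappa})$ or $o(1)$, respectively. We construct a random critical instance with one level for each $j\ge1$.

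*Parameters.* Level $j$ has source mass $\alpha_j$ and a sample size $n_j$. Write $m_j=m(n_j)$ and $L_j=\lceil12\sqrt{n_j}\rceil$, and define the following.

| Tree | Cell size | Target mass $\beta_j$ | Cost $\delta_j$ |
|---|---|---|---|
| point | $1$ | $\alpha_j$ | $\alpha_j/L_j$ |
| block | $L_j$ | $\alpha_jL_j^{-2\kappa}$ | $\beta_j$ |
| decoy | $4$ | $\alpha_j$ | $\alpha_j/2$ |

Start with $\alpha_1=1/8$. Given $\alpha_j$, choose $n_j>n_{j-1}$ so large that $\delta_j\ge j\,r(n_j)$. Then put
$$\alpha_{j+1}=\min\Big\{\frac{\alpha_j}2,\ \frac1{64(n_j+m_j)}\Big\}.$$
These sequences are deterministic.

*The branch.* The root asks about a single point $x_0$. Give an answer that marks it, let $v_0$ be the resulting node, and put $W_0=\mathcal F\times\mathcal M$.

Suppose that $v_{j-1}$ and all its descendants have witnesses in the closed set $W_{j-1}$. In a point tree, let $Z_j$ consist of the point at $v_{j-1}$, regarded as one cell. In the other trees, descend by fixed answers to a node whose set $Z_j$ divides into at least $8(n_j+m_j+1)^2$ cells of the size in the table.

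Choose one point uniformly and independently from each cell, forming a set $V_j$. Choose an independent uniform sign $s_j$. Answer the question and define $g$ on $Z_j$ as follows.

- *Point tree.* Answer $s_j$, and set $g=s_j/L_j$.
- *Block tree.* Answer $s_j$. Set $g=s_j$ on $V_j$ and $g=s_j/L_j$ on $Z_j\setminus V_j$.
- *Decoy tree with sign $y$.* If $s_j=y$, give the answer indexed by $V_j$, and set $g=y$ on $V_j$ and $g=-y$ on $Z_j\setminus V_j$. If $s_j=-y$, give the answer that marks all of $Z_j$ with label $-y$, and set $g=-y/2$.

In all cases $V_j$ is marked, has Bayes label $s_j$, and satisfies $\beta_j|g|\ge\delta_j$.

Split $W_{j-1}$ into finitely many closed parts according to the value of $A\cap Z_j$. Apply Lemma 5 below the chosen answer to obtain $v_j$ and $W_j$. This fixes $A\cap Z_j$ before any later sign is drawn, so the target region at one level cannot reveal the signs of later levels.

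*The instance.* The sets $Z_j$ are disjoint and avoid $x_0$, because a point that is already labeled cannot feasibly receive both labels. By compactness, some $(f,b,A)\in\bigcap_jW_j$ is a witness for the entire branch. Set $g=b$ outside the sets $Z_j$.

Let $\mu$ spread mass $\alpha_j$ uniformly over $Z_j$. Let $\pi$ spread mass $\beta_j$ uniformly over $V_j$, and add the measure $\alpha_{j+1}\mu|_{A\cap Z_j}$. Put the remaining mass of each design, which exceeds $1/2$, on $x_0$.

Then $\operatorname{supp}\pi=A\cap\operatorname{supp}\mu$, and $f=b$ on this set. For point and decoy trees, $w\le5$. For block trees, $w\le L_j^{1/p}+1$ on $V_j$, which has source mass $\alpha_j/L_j$, and $w\le2$ elsewhere. Hence $w\in L^p(\mu)$, and the instance is admissible and critical.

*The error at level $j$.* Condition on the earlier levels. Give the learner $n_j$ source and $m_j$ target observations, and draw a test point uniformly from $V_j$. We compare the joint laws of the data and the test point given $s_j=1$ and given $s_j=-1$.

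First move to $x_0$ all mass from later levels, together with the added target mass at level $j$. At most $4\alpha_{j+1}$ of either design is moved. Each joint law changes by at most $1/16$ in total variation, and no longer involves later levels.

Next let $Q_s$ be the law obtained from this truncated experiment by making the source, target and test distributions within $Z_j$ uniform, and replacing $g$ on $Z_j$ by its average. For a point tree this changes nothing. For the other trees, the cell indices have the same law in both experiments. Two observations fall in the same cell of $Z_j$ with probability at most $1/16$. When they do not, averaging over $V_j$ gives exactly the conditional law under $Q_s$. This step therefore costs at most another $1/16$.

For a decoy tree the average of $g$ is $-y/2$ under both signs, so $Q_1=Q_{-1}$. For the other trees it is $s\gamma$ with $0<\gamma\le2/L_j$. A sign with mean $\gamma$ has Kullback–Leibler divergence at most $\gamma^2$ from a fair sign. Pinsker's inequality and the triangle inequality give
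$$\operatorname{TV}(Q_1,Q_{-1})\le\gamma\sqrt{2n_j}\le\tfrac14 .$$
The two original laws are thus within $1/2$ in total variation. The learner misclassifies the test point with probability at least $1/4$.

*A single hard instance.* Let $e_j\in[0,1]$ be this error probability conditional on the whole construction. We have shown $\mathbb Ee_j\ge1/4$. By the reverse Fatou lemma, some realization has $\limsup_je_j\ge1/4$. At that instance,
$$\mathcal E_{n_j}\ge\delta_je_j\ge j\,r(n_j)\,e_j,$$
so $\limsup_n\mathcal E_n/r(n)=\infty$. ∎

### A.4 Special cases

**Proof of Corollaries 1 and 2.** In Corollary 1, a record is feasible exactly when its marked labels are realized by $\mathcal F$. Point trees are therefore Littlestone trees. If there is one, the closed class $\mathcal F$ is uncountable, since distinct branches are realized by distinct functions.

We build a decoy tree while maintaining that uncountably many members of $\mathcal F$ agree with the marked labels. All but countably many of these members are condensation points of that set. Only countably many functions differ from a given one at finitely many points. So there are two condensation points $f,f'$ and a sign $y$ such that $f=y$ and $f'=-y$ at infinitely many points. Choose $Z$ of the required size among those points not yet labeled. The marked labels of every answer agree with $f$ or with $f'$, so the invariant is maintained. This proves Corollary 1.

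In Corollary 2 with a fixed region, every question in a tree lies in $A_0$, since one of its answers marks all its points. A record on $A_0$ is feasible exactly when all its labels are realized by $\mathcal F$. In the well-specified model the same holds for all records. Hence point trees are Littlestone trees, and decoy trees exist exactly when VCL trees do. The construction above, restricted to the two block answers, turns a Littlestone tree into a block tree. ∎

**Proof of Corollary 3.** A tree for one part is a tree for the union. Conversely, given a tree for the union, Lemma 5 gives a subtree with witnesses in one part. Discard the answers above it and shrink its sets to the required sizes. Every answer to a shrunken question is a subrecord of an answer to the original question, so this is a tree for that part.

For the second claim, the sets that are unions of level sets of a single $\Phi$ form a VC class, as does its closure. Suppose all answers to a decoy question $(Z,y)$ are feasible. In the model that restricts $b$, the Bayes rules shatter $Z$. In the model that restricts $A$, a witness for the answer $V$ satisfies $V=Z\cap A\cap\{f=y\}$, so intersections from two VC classes shatter $Z$. In either model $|Z|$ is bounded. Neither has a decoy tree, and so their union has none. ∎

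### A.5 Continuous contexts

**Proof of Theorem 2(a).** Clip predictions to $[-1,1]$, which cannot increase the risk. Write $f^\circ=f$ for squared loss and $f^\circ=f/2$ for zero-one loss. If $f$ lies in the closure of $\mathcal F$ and $g=f^\circ$ on the target, the excess risk is a fixed positive multiple of $\|\hat f_n-f\|_{L^2(\pi)}^2$. Suppose, for a contradiction, that it is $O_p(r(n))$ at every such instance with $w\le2$.

Let $f_*$ be an accumulation point. For $u:\mathcal X\to[0,1]$ with $\int u\,d\mu\ge1/2$, let $\pi$ be proportional to $u\,d\mu$, and define
$$e_n(u,g)=\mathbb E\min\Big\{1,\ \|\hat f_n-f_*\|^2_{L^2(\pi)}\big/\sqrt{r(n)}\Big\}.$$

For fixed $n$, this is sequentially continuous under weak-$*$ convergence of $(u,g)$ in $L^\infty(\mu)$. Indeed, the integrand converges for each value of the data and of the learner's randomness. The density of the data is a bounded product of factors $(1+y_ig(x_i))/2$ and $u(x'_i)/\int u\,d\mu$ in distinct variables. Such products converge weak-$*$, because sums of product functions are dense in $L^1$. Dominated convergence for the integrand then gives continuity.

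Consider the pairs $(A,g)$ with $\mu(A)>1/2$ and $g=f_*^\circ$ on $A$, with distance $\mu(A\triangle A')+\|g-g'\|_1$. They form a nonempty open subset of a complete metric space. At each of them $e_n(\mathbf 1_A,g)\to0$. By the Baire category theorem, there are an $N$ and a ball on which
$$e_n\le\tfrac12\qquad\text{for all }n\ge N. \tag{4}$$
Let the ball have center $(A,g)$ and radius $\rho<\mu(A)-1/2$.

Choose $f\in\mathcal F$ distinct from $f_*$ and close to it. Let $s=1$ where $f\ge f_*$ and $s=-1$ elsewhere, and put
$$\theta=\frac{f^\circ-f_*^\circ}{s-f_*^\circ}\in[0,1).$$
The denominator is bounded away from zero, so we can arrange $\int\theta\,d\mu<\rho/6$. Choose $D\subseteq\{f\ne f_*\}$ with $0<\mu(D)<\rho/6$, and let $A'=A\cup D$.

Take increasing finite partitions that generate the $\sigma$-algebra. Since $\mu$ is atomless, there is a set $D_l$ whose measure in each cell of the $l$th partition equals the integral of $\theta$ over that cell. Then $\mathbf 1_{D_l}\to\theta$ weak-$*$. Put $A_l=A'\setminus D_l$, and let $g_l$ equal $f_*^\circ$ on $A_l$, $s$ on $A'\cap D_l$, and $g$ outside $A'$.

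The pair $(A_l,g_l)$ is within $3\mu(D\cup D_l)<\rho$ of $(A,g)$, so it satisfies (4). By continuity, so does the weak-$*$ limit $(u,\bar g)$. This limit has $u=(1-\theta)\mathbf 1_{A'}$ and $\bar g=f^\circ$ on $A'$.

Our supposition applies at the limit and gives $\|\hat f_n-f\|_{L^2(\pi)}\to0$ in probability. But $\|f-f_*\|_{L^2(\pi)}>0$, because $u>0$ on $D$. Hence $e_n(u,\bar g)\to1$, contradicting (4). ∎

**Proof of Theorem 2(b).** Let $\hat g$ be the histogram estimate on increasing generating partitions with at most $\sqrt n$ cells. Then
$$\|\hat g-g\|_{L^1(\mu)}\le o(1)+\sum_{\text{cells }P}\Big(|\hat\mu(P)-\mu(P)|+\Big|\frac1n\sum_{i:X_i\in P}Y_i-\int_Pg\,d\mu\Big|\Big),$$
where $\hat\mu$ is the empirical source design and the $o(1)$ term is deterministic. The sum has expectation at most $2n^{-1/4}$, and changes by at most $4/n$ when one observation changes. By McDiarmid's inequality and $\pi\ll\mu$, the probability that $\|\hat g-g\|_{L^1(\pi)}$ exceeds any fixed positive number is exponentially small.

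Estimate each $R_\pi(f)$ on the target sample, substituting $\hat g$ for $g$, and choose the smallest estimate. In a finite class, suboptimal risks are separated from the minimum by a positive gap. Hoeffding's inequality shows that a suboptimal choice has exponentially small probability. ∎

**Proof of Proposition 1.** Fit least squares over $\mathcal F$ and the histogram estimate on half of the source sample. Choose between them by squared error on the other half. We use two standard bounds for bounded outcomes (Györfi et al., 2002, Chapters 7 and 11). Least squares has expected squared $L^2(\mu)$ error at most $2\inf_{\mathcal F}\|f-g\|^2_{L^2(\mu)}+O(\log n/n)$. Hold-out selection between two estimates has error at most twice the smaller of their errors, plus $O(1/n)$.

By the Cauchy–Schwarz inequality,
$$\mathbb E\|\hat f_n-g\|^2_{L^2(\pi)}\le2\|w\|_2\big(\mathbb E\|\hat f_n-g\|^2_{L^2(\mu)}\big)^{1/2}.$$
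This tends to zero at every instance, since the histogram is consistent. If $\inf_{\mathcal F}\|f-g\|_{L^2(\pi)}>0$, the expected excess risk is eventually negative. Otherwise $\mu\ll\pi$ and boundedness give $\inf_{\mathcal F}\|f-g\|_{L^2(\mu)}=0$, and the right side is $O(\sqrt{\log n/n})$. ∎
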